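# Stationary multi-choice bandit problems with general discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

This note studies the choice of $k$ simultaneous experiments among infinitely many independent, ex ante identical arms with nonnegative rewards and bounded conditional means. The discount sequence is only required to be nonincreasing and summable. An extension of the Gittins index $k$-rule is optimal among policies that never recall an arm, and it earns more than 22% of the unrestricted optimum. When the rents that define the rule are nonincreasing, it earns at least a fraction $1/e$, and this fraction is best possible. It is optimal for all reward processes if and only if discounting is geometric from the second period on. For sampling processes, it earns at least $3/5$ of the optimum under regular discounting, and more than 78% over a finite undiscounted horizon.

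*JEL classification:* D81; D83

*Keywords:* Multi-armed bandits; Gittins index; Stationary bandits; Non-geometric discounting; Recall

## 1. Introduction

The Gittins index theorem rests on geometric discounting (Berry and Fristedt, 1985) and on the use of one arm at a time. Bergemann and Välimäki (2001) removed the second restriction for the stationary bandits of Banks and Sundaram (1992), which have an unlimited supply of identical untried arms. Their Theorem 1 shows that each of $k$ slots can be managed separately, that a discarded arm is never needed again, and that the value is $km_0/(1-\delta)$, where $m_0$ is the index of an untried arm. Arlotto et al. (2014) apply this result to the hiring and retention of workers.

This note asks what remains when the first restriction is removed as well. A firm may be staffing a project with a deadline, or a family of job seekers may discount hyperbolically. Recall can then be valuable, but we show that with nonnegative rewards its value is limited. For every nonincreasing and summable discount sequence, we define a rent for the use of a slot in each period, and an index $k$-rule based on these rents. The optimal value is less than $4.45$ times the payoff of this rule. If the rents are nonincreasing, as they are under hyperbolic or any other convex discounting, the factor is $e$. No smaller factor holds for all problems with nonincreasing rents. A further bound equals one under geometric discounting, and thus contains the theorem of Bergemann and Välimäki.

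The closest earlier guarantees concern finite horizons. For sampling processes, Farias and Madan (2011) obtained a factor of 8 with policies that never recall an arm, and Guha and Munagala (2013) reduced it to $2+\varepsilon$. Guha (2026) does better when each arm can be used for only a small part of the horizon. These papers allow heterogeneous arms. In the stationary case, and with no limit on the use of an arm, we reduce the factor to $1.277$, and we obtain $5/3$ for all regular discount sequences. For general reward processes, the constant factors of Gupta et al. (2011) and Ma (2018) relative to the unrestricted optimum rely on recall. Gupta et al. (2011, Appendix A.3) show that this cannot be avoided with finitely many arms, even identical ones. The unlimited supply is therefore essential to our main result. A different literature, including Berry et al. (1997) and Bonald and Proutière (2013), studies infinitely many arms with a fixed prior as the horizon grows. Our bounds are uniform in the prior and the horizon.

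Three ideas in the proofs come from elsewhere. Charging for the use of an arm follows Whittle (1988) and Weber (1992). Replacing the resumption of a process by a fresh start appears in Luby et al. (1993). The logarithmic weights that produce the constant $e$ are those of randomized online bidding (Chrobak et al., 2008).

## 2. Basic model

Periods are indexed by $t=0,1,\dots$. The arms $i\in\mathbb N$ are independent and identically distributed, and an idle arm does not change. We omit the superscript $i$ when discussing a single arm. Its trials are numbered $n=0,1,\dots$, and trial $n$ pays $x_n\ge0$. The $\sigma$-field $\mathcal F_n$ contains what is learned in the first $n$ trials, including their rewards, and $\mathcal F_0$ is trivial. We assume that
$$r_n=\mathbb E[x_n\mid\mathcal F_n]\le\bar r$$
for some constant $\bar r$. No Markov or martingale property is imposed.

The discount sequence satisfies $\beta_0\ge\beta_1\ge\dots\ge0$. Its tail sums are $B_t=\sum_{s\ge t}\beta_s$, with $0<B_0<\infty$. These assumptions are maintained throughout. Discount factors, values and rents are taken to be zero at $t=\infty$.

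A policy, possibly randomized, operates at most $k$ arms in each period. Let $t_n^i$ be the date of trial $n$ of arm $i$, with $t_n^i=\infty$ if that trial never occurs. The optimal value is
$$V(k)=\sup\ \mathbb E\sum_i\sum_n\beta_{t_n^i}x_n^i .$$
Since the slots can draw on disjoint sets of arms, $V(k)\ge kV(1)$. A policy is *without recall* if the trials of each arm occupy consecutive periods.

We define the value $v_t$ of a vacant slot in period $t$ by
$$v_t=\sup_{\tau\ge1}\mathbb E\Big[\sum_{n<\tau}\beta_{t+n}r_n+v_{t+\tau}\Big],\tag{1}$$
where $\tau\le\infty$ is a stopping time. More precisely, the iterates of the right-hand side, started from zero, increase and are bounded by $\bar rB_t$. Their limit solves (1) by monotone convergence, and this is the solution we use. The following properties are preserved by the iteration and hence hold in the limit:

(a) $v$ is nonincreasing;

(b) if $\beta$ is convex, so is $v$;

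(c) if $\beta_{t+1}\le\delta\beta_t$ for all $t$, then $v_{t+1}\le\delta v_t$ for all $t$;

(d) if $\beta_{t+1}=\delta\beta_t$ from some date on, then $v_{t+1}=\delta v_t$ from that date on.

The *rent* in period $t$ is $p_t=v_t-v_{t+1}\ge0$. The rents sum to $v_0$, and (1) can be written as
$$\sup_{\tau\ge1}\mathbb E\sum_{n<\tau}(\beta_{s+n}r_n-p_{s+n})=0\qquad\text{for every }s.\tag{2}$$
The index in period $t$ of an arm that has had $n$ trials is the highest current rent that it can pay:
$$m(t,n)=\operatorname*{ess\,sup}_{\tau>n}\mathbb E\Big[\beta_tr_n+\sum_{n<j<\tau}(\beta_{t+j-n}r_j-p_{t+j-n})\Bigm|\mathcal F_n\Big].$$
By (2), an untried arm has index $p_t$. The *index $k$-rule* starts with $k$ untried arms. In each later period it retains the arms in use whose index is at least $p_t$, and replaces the others by untried arms.

Suppose that $\beta_t=\delta^t$. Then (d) and (2) give $p_t=\delta^tm_0$ and $v_0=m_0/(1-\delta)$, where $m_0$ is the Gittins index of an untried arm. Moreover, $m(t,n)\ge p_t$ exactly when the arm's Gittins index is at least $m_0$. In this case the rule is the Gittins index $k$-rule of Bergemann and Välimäki.

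## 3. Performance of the index rule

### 3.1. An example with a finite horizon

We first show how valuable recall can be. The comparison is with $kv_0$, which Theorem 1 identifies as the payoff of the index $k$-rule.

**Proposition 1.** *For every $\alpha<e$ there is a problem with a finite undiscounted horizon and nonincreasing rents in which $V(k)>\alpha kv_0$ for all $k$.*

**Proof.** Take integers $G\ge2$ and $L>2G$, and put $H=(G+1)L$ and $\gamma=1+G/e$. Let $\beta_t=1$ for $t\le H$ and $\beta_t=0$ afterwards. Define
$$f(0,t)=\gamma\ln\frac{t+2}{t+1}\quad\text{if }t<H,$$
$$f(n,t)=\ln\frac n{n-1}\quad\text{if }2G<n\le L\text{ and }t-n+2\le G(n-1),$$
and $f=0$ in all other cases. Each $f(n,\cdot)$ is nonincreasing and vanishes from $H$ on.

For small $\varepsilon>0$, an arm is of type $(n,D)$ with probability $\varepsilon[f(n,D)-f(n,D+1)]$, where $0\le D<H$. Such an arm reveals its type at trial $n$ and pays $1/\varepsilon$ at trial $n+H-D$. There are no other rewards or signals. If trial $n$ takes place in period $t$ and the arm is then kept, the prize arrives within the horizon exactly when $t\le D$. The expected prize associated with that trial is thus $f(n,t)$.

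Clearly $v_t=0$ for $t\ge H$. In (1) we may take $\tau\le H+1$. Such a stopping time equals a constant $j$ as long as no type is revealed, and so differs from $j$ with probability $O(\varepsilon)$. Its expected reward is at most $\sum_{n<j}f(n,t+n)$, with equality if an arm of revealed type is kept. By backward induction, as $\varepsilon\to0$ the values $v_t$ converge to the solution of
$$\hat v_t=\max_{j\ge1}\Big\{\sum_{n<j}f(n,t+n)+\hat v_{t+j}\Big\},\qquad\hat v_t=0\text{ for }t\ge H.$$

We claim that $j=1$ attains the maximum. The function $(1+x)^\gamma/x$ is smallest at $x=1/(\gamma-1)$, where its value is at least $e(\gamma-1)=G$. Hence $Gx\le(1+x)^\gamma$ for $x>0$. The indices $1\le n<j$ with $f(n,t+n)>0$, if there are any, form an interval $n_0,\dots,n_1$. They contribute
$$\ln\frac{n_1}{n_0-1}\le\ln\frac{Gn_1}{t+2}\le\gamma\ln\Big(1+\frac{n_1}{t+2}\Big)=\sum_{n=1}^{n_1}f(0,t+n).$$
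The claim follows by backward induction. The limiting rents are therefore $f(0,t)$, and $\hat v_0=\gamma\ln(H+1)$. These rents decrease strictly until period $H$, so the actual rents are nonincreasing for small $\varepsilon$.

With recall, one slot can try $G$ arms in rotation and stay with the first whose type is revealed. Until then, trial $n$ of each arm takes place at a date $t\le Gn+G-1$. This implies $t-n+2\le G(n-1)$ when $n>2G$. Hence
$$\liminf_{\varepsilon\to0}\frac{V(1)}{v_0}\ge\frac{G\ln(L/2G)}{(1+G/e)\ln((G+1)L+1)}.$$
Let $L\to\infty$ and then $G\to\infty$, and use $V(k)\ge kV(1)$. □

### 3.2. Guarantees with general discounting

The proof below reproduces the interrupted trials of an arm by uninterrupted runs that start at many different dates. By (2), no such run earns more than its rent. The difficulty is to weight the runs so that they use little capacity, without knowing when the arm will next be tried.

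**Theorem 1.** *For every $k$ and every nonincreasing and summable discount sequence, the following statements hold.*

1. *The index $k$-rule earns $kv_0$, and no policy without recall earns more.*
2. *$V(k)\le(3+1/\ln2)\,kv_0$.*
3. *With $\underline p_t=\min_{s\le t}p_s$,*
$$V(k)\le k\Big[e\,v_0+2\sum_t(p_t-\underline p_t)\Big].$$
*In particular, $V(k)\le e\,kv_0$ if the rents are nonincreasing, as is the case when $\beta$ is convex.*
4. *If $\underline\delta\beta_t\le\beta_{t+1}\le\bar\delta\beta_t$ for all $t$, where $0\le\underline\delta\le\bar\delta<1$, then*
$$V(k)\le\frac{1-\underline\delta}{1-\bar\delta}\,kv_0 .$$

With $\beta_t=\delta^t$, parts 1 and 4 give the optimality of the Gittins index $k$-rule and the value $km_0/(1-\delta)$. By Proposition 1, the constant $e$ in part 3 cannot be lowered.

**Proof.** Step 1 gives a general upper bound, from which Step 2 derives parts 1 and 4. Steps 3 to 5 construct and estimate the weights needed for parts 2 and 3, and Step 6 concludes.

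*Step 1:* Fix a policy and an arm. Let $\mathcal G_n$ be generated by $\mathcal F_n$, the entire processes of all other arms, and the policy's randomization. Until it makes trial $n$, the policy has seen no more of this arm than $\mathcal F_n$. Hence $t_n$ is $\mathcal G_n$-measurable. By independence, $\mathbb E[x_n\mid\mathcal G_n]=r_n$, so the arm earns $\mathbb E\sum_n\beta_{t_n}r_n$.

Let $g_0\ge g_1\ge\dots\ge0$ be adapted to $(\mathcal G_n)$. Then, for every $s$,
$$\mathbb E\sum_ng_n\beta_{s+n}r_n\le\mathbb E\sum_ng_np_{s+n}.\tag{3}$$
To see this, fix $z>0$ and condition on the other arms and the randomization. Then $\min\{n:g_n\le z\}$ is either zero or a stopping time admissible in (2). This gives (3) with $\mathbf 1\{g_n>z\}$ in place of $g_n$, and we integrate over $z$.

Call a family of weights $h_n(s)\ge0$ a *cover* if each $h_n(s)$ is a function of $t_0,\dots,t_n$, is nonincreasing in $n$, and vanishes when $t_n=\infty$, and if
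$$\sum_sh_n(s)\beta_{s+n}\ge\beta_{t_n}\qquad\text{for all }n.$$
Given a cover for every arm, we sum (3) over $s$ and $i$. As all terms are nonnegative, the payoff of the policy is at most
$$\mathbb E\sum_i\sum_{n,s}h_n^i(s)\,p_{s+n}.\tag{4}$$
From now on we specify weights only when $t_n<\infty$. We write $d_n=t_n-n$, which is nondecreasing in $n$.

*Step 2:* For a policy without recall, $h_n(s)=\mathbf 1\{s=t_0\}$ is a cover. Then (4) equals $\mathbb E\sum_{i,n}p_{t_n^i}\le kv_0$.

Now consider an arm that the index $k$-rule starts in period $s$. The starting date is independent of the arm's own process. The sums $Z_n=\sum_{j<n}(\beta_{s+j}r_j-p_{s+j})$ are bounded and converge uniformly. The rule stops at the first $n\ge1$ at which the value of continuing is strictly below $Z_n$. Up to that time the Snell envelope of $Z$ is a bounded martingale, and at that time, finite or not, it equals $Z$. The rule therefore attains the supremum in (2), and the arm earns its rent in expectation. All $k$ slots are always occupied, so the rule earns $kv_0$. This proves part 1.

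For part 4, let $h_n(s)=(1-\underline\delta)\bar\delta^{d_n}$ for all $s$, with $0^0=1$. This is a cover because $(1-\underline\delta)B_n\ge\beta_n$ and $\bar\delta^{d_n}\beta_n\ge\beta_{t_n}$. By (c),
$$\sum_sh_n(s)p_{s+n}=(1-\underline\delta)\bar\delta^{d_n}v_n\le(1-\underline\delta)\bar\delta^{t_n}v_0 .$$
Each date is used by at most $k$ trials, and part 4 follows from (4).

*Step 3:* Fix $b>1$ and put $c=1/\ln b$. For real $y>0$ let $\nu(y)=\min\{n:d_n+1>y\}$, with $\min\emptyset=\infty$, and define
$$w_n(y)=\frac c{y+\min\{n,\nu(y)\}}.$$
This function depends only on $t_0,\dots,t_n$ and is nonincreasing in $n$. It has the following properties:

- $c/(y+n)\le w_n(y)\le c/y$;
- $w_n(y)=c/(y+n)$ if $y\ge d_n+1$;
- $w_j(y)=w_n(y)$ for all $j\ge n$ if $y<d_n+1$.

Since $w_n(y)=c/y$ on $(0,1)$, there is a unique $\ell_n>0$ with
$$\int_{\ell_n}^{d_n+1}w_n(y)\,dy=1.\tag{5}$$
By the third property, $\ell_n$ is nondecreasing. Set
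$$h_n(s)=\int_s^{s+1}w_n(y)\,\mathbf 1\{y\ge\ell_n\}\,dy .$$
These weights are nonincreasing in $n$, and (5) says that $\sum_{s\le d_n}h_n(s)=1$. As $\beta$ is nonincreasing, they form a cover.

For an integer $R\ge1$, let
$$\Lambda(R)=\sum_{n<R}h_n(R-1-n).$$
This is the weight that the arm places on the rent of period $R-1$, so that (4) equals $\mathbb E\sum_Rp_{R-1}\sum_i\Lambda^i(R)$.

*Step 4:* We show that, on every sample path,
$$\sum_{R'\le R}\sum_i\Lambda^i(R')\le kbcR.\tag{6}$$
Trial $n$ of an arm contributes $\int_{\ell_n}^{R-n}w_n$ to the left-hand side if $R-n>\ell_n$, and zero otherwise. If $R\ge t_n+1$, the contribution is $1+c\ln(R/(t_n+1))$. If $\ell_n<R-n<d_n+1$, it is
$$1-\int_{R-n}^{d_n+1}w_n\le1-c\ln\frac{t_n+1}R .$$
In every case it is at most $c\ln^+(bR/(t_n+1))$, where $\ln^+=\max\{\ln,0\}$. With at most $k$ trials per period, the total is at most
$$kc\sum_{j\ge1}\ln^+\frac{bR}j\le kc\int_0^{bR}\ln\frac{bR}u\,du=kbcR .$$

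*Step 5:* We show next that, on every sample path,
$$\sum_i\Lambda^i(R)\le k(1+b+c).\tag{7}$$
For a given arm, let $A\le R-1$ be the number of trials with $t_n\le R-2$. Let $M$ be the length of the part of $[R,bR]$ covered by the intervals $[t_n+1,t_n+2)$. The capacity constraint gives
$$\sum_iA^i\le k(R-1),\qquad\sum_iM^i\le k(b-1)R.\tag{8}$$

Put $n(y)=R-1-\lfloor y\rfloor$. Then $\Lambda(R)$ is the integral of $w_{n(y)}(y)$ over
$$Y=\{y\in(0,R):t_{n(y)}<\infty,\ y\ge\ell_{n(y)}\}.$$
Because $n(y)$ is nonincreasing and $\ell_n$ is nondecreasing, $Y$ is empty or an interval with right endpoint $R$. We split it at $R-A$.

If $y\in Y$ and $y\ge R-A$, then $n(y)<A$. Hence $t_{n(y)}\le R-2$ and $y\ge d_{n(y)}+1$. The integrand is $c/(y+n(y))\le c/(R-1)$. By (8), this part contributes at most $kc$ when summed over arms. It is empty when $R=1$.

Now take $y\in Y$ with $y<R-A$, and write $n=n(y)$. For $y'\in[y,R-A)$ we have $A\le n(y')\le n$. Thus $t_{n(y')}\ge R-1$, and so
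$$y'<d_{n(y')}+1\le d_n+1 .$$
In particular $w_{n(y')}(y')=w_n(y')$. By (5) and the bound $w_n(y')\le c/y'$, the contribution $X$ of $[y,R-A)$ satisfies
$$X\le\min\{1,-c\ln(1-z)\},\qquad z=\frac{R-A-y}{R-A}.$$
The convex function $-c\ln(1-z)$ vanishes at zero and equals one at $z=1-1/b$. Therefore
$$X\le\min\Big\{1,\frac{bz}{b-1}\Big\}\le\frac AR+\frac{R-A}R\cdot\frac{bz}{b-1}=\frac AR+\frac b{b-1}\cdot\frac{R-A-y}R.\tag{9}$$

To bound the last term, let $\varphi=R-y-n\in(0,1]$. From
$$1\ge\int_y^{d_n+1}w_n\ge c\ln\frac{t_n+1}{y+n}$$
we obtain $t_n+1\le b(R-\varphi)$, and hence $t_n+1+\varphi\le bR$. Each of the trials $A,\dots,n-1$ thus contributes one to $M$, and trial $n$ contributes at least $\varphi$. It follows that
$$M\ge n-A+\varphi=R-A-y .$$
Substitute this in (9) and let $y$ decrease to $\inf Y$. The part of $Y$ below $R-A$ contributes at most $A/R+bM/((b-1)R)$. By (8), the sum of these contributions over arms is at most $k(1+b)$. This proves (7).

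*Step 6:* Part 2 follows from (4) and (7) with $b=2$. For part 3 take $b=e$, so that $c=1$. The sequence $\underline p_t$ decreases to zero, and summation by parts in (6) gives
$$\sum_R\underline p_{R-1}\sum_i\Lambda^i(R)\le ke\sum_t\underline p_t .$$
By (7), the remaining rents $p_t-\underline p_t$ add at most $k(e+2)\sum_t(p_t-\underline p_t)$. The sum of the two bounds is the expression in part 3. Finally, if $\beta$ is convex, the rents are nonincreasing by (b). □

The same method identifies the discount sequences for which nothing is lost. They include quasi-hyperbolic discounting with commitment.

**Corollary 1.** *Fix $k$. The index $k$-rule is optimal for every reward process if and only if there is $\delta\in[0,1)$ with $\beta_{t+1}=\delta\beta_t$ for all $t\ge1$.*

**Proof.** Under the stated condition, (d) shows that the weights $h_n(s)=\delta^{d_n-d_0}\mathbf 1\{s=t_0\}$ satisfy
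$$\sum_sh_n(s)\beta_{s+n}=\beta_{t_n},\qquad\sum_sh_n(s)p_{s+n}=p_{t_n}.$$
Hence (4) is at most $kv_0$.

If the condition fails, there is $t\ge1$ with $\beta_t\beta_{t+2}\ne\beta_{t+1}^2$, and then $\beta_{t+1}>0$. Let the first trial of an arm pay 1 and reveal its next two rewards. These are $(2,0)$ with probability $\eta$, $(a,a')$ with probability $\eta^2$, and $(0,0)$ otherwise. All later rewards are zero. For bounded $a,a'$ and small $\eta$, (2) gives
$$p_s=\beta_s+\eta(2\beta_{s+1}-p_{s+1})^++O(\eta^2)=\beta_s+\eta\beta_{s+1}+O(\eta^2).$$
If $\beta_{t+2}/\beta_{t+1}>\beta_{t+1}/\beta_t$, take $a=0$ and
$$1+\beta_{t+1}/\beta_{t+2}<a'<1+\beta_t/\beta_{t+1}.$$
Otherwise take $a'=0$ and $a=1+\eta\xi$, where $\beta_{t+2}/\beta_{t+1}<\xi<\beta_{t+1}/\beta_t$.

In both cases, for small $\eta$, an $(a,a')$ arm that has had one trial has an index strictly below the rent in period $t$ and strictly above it in period $t+1$. With positive probability the index 1-rule finds such an arm in period $t-1$, discards it, and has a vacant slot in period $t+1$. Recalling the arm at that point, and resuming the rule afterwards, is a strict improvement. Thus $V(k)\ge kV(1)>kv_0$. □

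The theorem also extends to some arms that change while idle. Suppose that the reward distribution of each arm depends on an unknown parameter. Between any two periods, whether or not the arm is in use, the parameter is retained with probability $\lambda$ and is otherwise redrawn independently from the prior. Redraws are not observed.

**Corollary 2.** *Theorem 1 holds for these arms, with rents and indices computed from an arm that is operated without interruption. In particular, the Gittins index $k$-rule is optimal for them under geometric discounting.*

**Proof.** Compare with the model of Section 2 in which there is exactly one chance of a redraw between successive trials. Policies without recall earn the same in both models. Any policy for the changing arms can be simulated in the second model, as follows. When it recalls an arm after $j$ idle periods, continue with the corresponding arm with probability $\lambda^j$, and otherwise substitute an untried arm for it. The parameter is then retained with probability $\lambda^{j+1}$, as required. The optimal value with changing arms is therefore no larger than in the second model. □

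## 4. Sampling processes

In this section each arm is a sampling process. Given an unknown parameter, its rewards are independent and identically distributed with mean $\mu\in[0,\bar r]$, and only the rewards are observed. Thus $r_n=\mathbb E[\mu\mid\mathcal F_n]$.

Following Berry and Fristedt (1979), we call $\beta$ *regular* if $B_{t+1}^2\ge B_tB_{t+2}$ for all $t$. Examples are geometric discounting, a finite horizon, and the two combined. Regularity makes $B_t$ decay at least geometrically, so $S_n=\sum_{j\ge n}B_j$ is finite. Define
$$u_t=\frac{B_{\lfloor t/2\rfloor}B_{\lceil t/2\rceil}}{S_0},\qquad q_t=\max\{\beta_t,\min\{2\beta_t,u_t\}\},\qquad\Gamma=\frac1{B_0}\sum_tq_t .$$

**Theorem 2.** *For sampling processes and a regular nonincreasing discount sequence, $V(k)\le\Gamma kv_0$ for all $k$. Here $\Gamma\le5/3$. Under geometric discounting $\Gamma=1$, and for a finite undiscounted horizon*
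$$\Gamma\le\frac{1+2\sqrt2}3<1.277 .$$

**Proof.** Let $T\le\infty$ be the first date with $B_T=0$. For $t<T$ put $\rho_t=\beta_t/B_t$ and $\kappa_t=B_t/S_t$. By regularity, $\rho_t$ is nondecreasing, and $B_{t+j}/B_t$ is nonincreasing in $t$ for each $j$.

*Step 1:* We show that $v_n\le v_0B_n/B_0$. We may assume $n<T$. Let $y_j$ be the expected reward in period $n+j$ of the index 1-rule started in period $n$, so that $v_n=\sum_j\beta_{n+j}y_j$. Take an independent random time $J\le\infty$ with
$$\Pr(J\ge j)=\frac{B_{n+j}B_0}{B_nB_j}\quad\text{for }j<T,$$
and $\Pr(J\ge T)=0$ if $T$ is finite. These probabilities are nonincreasing by regularity.

Make the same sequence of decisions from period 0, but keep the arm used in period $J$ forever. This policy is without recall. As the arms are sampling processes, its expected reward in period $t$ is $\mathbb Ey_{\min\{t,J\}}$. Let $U$ be independent of $J$, with $\Pr(U=t)=\beta_t/B_0$. Then $\Pr(\min\{U,J\}\ge j)=B_{n+j}/B_n$, and the policy earns
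$$B_0\,\mathbb Ey_{\min\{U,J\}}=B_0v_n/B_n .$$
By Theorem 1, this is at most $v_0$.

Summing (3) over $s$ now gives, for any adapted $g_0\ge g_1\ge\dots\ge0$,
$$\mathbb E\Big[\mu\sum_ng_nB_n\Big]\le\mathbb E\sum_ng_nv_n\le\frac{v_0}{B_0}\,\mathbb E\sum_ng_nB_n.\tag{10}$$

*Step 2:* Fix a policy and an arm, and let $N\le\infty$ be the number of its trials before $T$. For indices below $N$, define
$$C_0=B_{t_0},\qquad\pi_n=\max\{\kappa_n,\rho_{t_n}\}\,C_n,\qquad C_{n+1}=(C_n-\pi_n)\frac{B_{t_{n+1}}}{B_{t_n+1}}.$$
Put $C_n=\pi_n=0$ for $n\ge N$. For $n<T$ let
$$g_n=\frac{C_n}{S_n}+\sum_{j<n}\frac{\pi_j-\kappa_jC_j}{S_{j+1}},$$
and let $g_n=0$ for $n\ge T$. This sequence is nonnegative and adapted. It is nonincreasing because $C_{n+1}\le C_n-\pi_n$ and $S_{n+1}=(1-\kappa_n)S_n$. Changing the order of summation gives
$$\sum_ng_nB_n=\sum_n\pi_n,\tag{11}$$
where for finite $T$ we use $\kappa_{T-1}=1$.

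By induction, $C_n\le B_{t_n}$ and $C_n-\pi_n\le B_{t_n+1}$ for $n<N$. Write $\Delta_n=B_{t_n}-C_n$, so that $\Delta_0=0$. The second inequality says that $\Delta_n+\pi_n-\beta_{t_n}\ge0$. If $n+1<N$, then $\Delta_{n+1}$ is this quantity multiplied by $B_{t_{n+1}}/B_{t_n+1}\le1$. Therefore
$$\sum_{j\le n}(\pi_j-\beta_{t_j})\ge\Delta_n+\pi_n-\beta_{t_n}\ge0\qquad(n<N).$$
By (10) and (11), the arm earns
$$\mathbb E\Big[\mu\sum_n\beta_{t_n}\Big]\le\mathbb E\Big[\mu\sum_n\pi_n\Big]\le\frac{v_0}{B_0}\,\mathbb E\sum_n\pi_n.\tag{12}$$

*Step 3:* We show that $\pi_n\le q_{t_n}$ for $n<N$. As $\rho_{t_n}C_n\le\beta_{t_n}$, it suffices to bound $\kappa_nC_n$ by both $u_{t_n}$ and $2\beta_{t_n}$. By regularity, for $n+1<N$,
$$\frac{C_{n+1}}{S_{n+1}}\le\frac{C_n}{S_n}\cdot\frac{B_{t_{n+1}}}{B_{t_n+1}}\le\frac{C_n}{S_n}\cdot\frac{B_{d_{n+1}}}{B_{d_n}} .$$
Hence $C_n/S_n\le B_{d_n}/S_0$. Since $n+d_n=t_n$, regularity gives
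$$\kappa_nC_n\le B_nB_{d_n}/S_0\le u_{t_n}.$$
Next, $B_{n+j}\ge(B_n-j\beta_n)^+$. The trapezoid rule overestimates the integral of a convex function, so summing over $j$ yields
$$\beta_nS_n\ge B_n(B_n+\beta_n)/2.\tag{13}$$
Thus $\kappa_n\le2\rho_n\le2\rho_{t_n}$, and $\kappa_nC_n\le2\beta_{t_n}$. Summing (12) over arms now gives $V(k)\le\Gamma kv_0$.

*Step 4:* It remains to estimate $\Gamma$. Under geometric discounting $u_t=\beta_t$, so $\Gamma=1$. In general, (13) implies
$$\tfrac43(B_nS_n-B_{n+1}S_{n+1})=\tfrac43(\beta_nS_n+B_nB_{n+1})\ge B_n(B_n+B_{n+1}).$$
The right-hand side is $S_0(u_{2n}+u_{2n+1})$, so $\sum_tu_t\le\frac43B_0$. Since
$$q_t-\beta_t=\min\{\beta_t,(u_t-\beta_t)^+\}\le u_t/2,$$
we obtain $\Gamma\le5/3$.

Finally, let $T$ be finite and $\beta_t=1$ for $t<T$. Put $Q=T(T+1)$. For $t<T$,
$$q_t-1\le F(t),\qquad F(t)=\big(2(T-t/2)^2/Q-1\big)^+ .$$
The function $F$ is convex, so
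$$\sum_{t<T}F(t)\le\int_{-1/2}^{2T}F(t)\,dt=\sqrt Q\,\psi(w),$$
where
$$w=\frac{T+1/4}{\sqrt Q}\in[1/\sqrt2,1],\qquad\psi(x)=\tfrac43x^3-2x+\tfrac{2\sqrt2}3 .$$
The ratio $\psi(x)/x^3$ is increasing for $x\ge1/\sqrt2$, and $\sqrt Q\,w^3=(T+1/4)^3/Q\le T$. Hence $\sqrt Q\,\psi(w)\le T\psi(1)$, and
$$\Gamma\le1+\psi(1)=\frac{1+2\sqrt2}3 .\qquad\square$$

## 5. Conclusion

An employer with an unlimited supply of identical candidates can manage each position separately and never rehire. Under geometric discounting this was known to cost nothing. With nonnegative rewards, it secures a fixed share of the optimum under every nonincreasing and summable discount sequence, whatever the number of positions. The worst-case share is exactly $1/e$ among problems with nonincreasing rents. Without that condition we have shown only that it lies between $0.225$ and $1/e$. We do not claim that $1/e$ is the best constant for convex discount sequences, or that the constants for sampling processes are sharp.

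At a technical level, the unlimited supply of arms yields inequality (2) at every starting date. When discounting is geometric, a delay rescales all later rewards and rents by the same factor, and one starting date per arm suffices. Otherwise, different trials of the same arm call for different starting dates. The proof of Theorem 1 shows that all of these can be provided with a bounded multiple of the original capacity.

## References

Arlotto, A., Chick, S.E., Gans, N., 2014. Optimal hiring and retention policies for heterogeneous workers who learn. Management Science 60, 110–129.

Banks, J.S., Sundaram, R.K., 1992. Denumerable-armed bandits. Econometrica 60, 1071–1096.

Bergemann, D., Välimäki, J., 2001. Stationary multi-choice bandit problems. Journal of Economic Dynamics and Control 25, 1585–1594.

Berry, D.A., Chen, R.W., Zame, A., Heath, D.C., Shepp, L.A., 1997. Bandit problems with infinitely many arms. Annals of Statistics 25, 2103–2116.

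Berry, D.A., Fristedt, B., 1979. Bernoulli one-armed bandits: arbitrary discount sequences. Annals of Statistics 7, 1086–1105.

Berry, D.A., Fristedt, B., 1985. Bandit Problems: Sequential Allocation of Experiments. Chapman and Hall, London.

Bonald, T., Proutière, A., 2013. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. Advances in Neural Information Processing Systems 26, 2184–2192.

Chrobak, M., Kenyon, C., Noga, J., Young, N.E., 2008. Incremental medians via online bidding. Algorithmica 50, 455–478.

Farias, V.F., Madan, R., 2011. The irrevocable multiarmed bandit problem. Operations Research 59, 383–399.

Guha, S., 2026. Planned restlessness: delayed meta bandits with budgets. arXiv:2610.38955.

Guha, S., Munagala, K., 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Gupta, A., Krishnaswamy, R., Molinaro, M., Ravi, R., 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. arXiv:1102.3749.

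Luby, M., Sinclair, A., Zuckerman, D., 1993. Optimal speedup of Las Vegas algorithms. Information Processing Letters 47, 173–180.

Ma, W., 2018. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. Mathematics of Operations Research 43, 789–812.

Weber, R., 1992. On the Gittins index for multiarmed bandits. Annals of Applied Probability 2, 1024–1033.

Whittle, P., 1988. Restless bandits: activity allocation in a changing world. Journal of Applied Probability 25A, 287–298.
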